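# On the gain of Brown's method over Newton's method with convexity hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Newton iterations are compared in the setting of the monotone Newton theorem, where the Jacobian is an isotone M-matrix. Suppose that the Jacobian is irreducible and that some derivative of order at least two is nonzero at the root, $p$ being the least such order. It is proved that, unless the two sequences eventually coincide, each component of the $k$-th Brown error is at most $C\theta^{p^k}$ times the corresponding Newton error, with $\theta<1$. The estimate extends to the Fourier iterates, and to discretised Brown iterations whose increments are negative and obey an explicit bound. For analytic iterations its form is exact, and it can fail when all those derivatives vanish. The two discretised methods are also compared for backward increments of Steffensen type, without assuming that the system is almost linear.

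Mathematics Subject Classification: 65H10

## 1 Introduction

Let $D\subset R^n$ be open and convex, and let $F=(f_i):D\to R^n$ be twice continuously differentiable. Brown's method [3] solves

$$F(x)=0 \tag{1.1}$$

by linearising one equation at a time and eliminating one unknown after each linearisation. It is called *analytic* when it uses derivatives and *discretised* when it uses difference quotients. In the second form a step needs $(n^2+3n)/2$ scalar function values, against $n^2+n$ for discretised Newton, and $O(n^3)$ arithmetic operations [2, 6].

Under the hypotheses of the Monotone Newton Theorem (MNT), the Newton iterates $y_N^k$ decrease to a root $y^*$ and their Fourier companions $x_N^k$ increase to it. Frommer proved the same for the Brown iterates $y_B^k$, $x_B^k$ [4]. He also showed that $y_B^k\le y_N^k$ in the analytic case, and gave partial results in the discretised case [5]. (These two papers are quoted as they are reported in [9].)

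Milaszewicz [9, Theorem 4.5 and Corollary 4.8] made the comparison strict and extended it to the Fourier iterates. He assumed that $F'(y^0)$ is irreducible, that $F'$ is constant on no open set, and that the first elimination alters a row of the Jacobian other than the first. For discretised iterations he treated positive increments, either for almost linear $F$ (linear plus diagonal) or with increments that are small in an unspecified sense. The sequel [10] compares Brown sequences issued from different points.

Strict inequalities do not imply faster convergence in the usual asymptotic sense. Example 5.2 satisfies all the hypotheses of [9, Corollary 4.8], and yet the Brown error is never less than half the Newton error. The main result of this paper is Theorem 4.3. In the MNT setting, suppose that $F'(y^0)$ is irreducible and that $F^{(p)}(y^*)$ is the first nonzero derivative of order $p\ge2$ at the root. Then either the two sequences eventually coincide, or

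$$0\le y_B^k-y^*\le C\theta^{p^k}(y_N^k-y^*),\qquad 0\le y^*-x_B^k\le C\theta^{p^k}(y^*-x_N^k) \tag{1.2}$$

for all $k$, with $0<\theta<1$. The hypotheses of [9, Corollary 4.8] exclude the first alternative. For real analytic $F$ they also guarantee that $p$ exists, so in that case (1.2) needs no new assumption. Theorem 4.5 shows that, for analytic iterations, the ratio of the upper errors has exactly this form.

The discretised theory is improved as well. An example in [9] shows that discretised Brown iterates with positive increments can lag behind Newton's. Here negative increments are admitted, subject to a computable bound. With them Brown's method never lags behind the analytic Newton method, for any $F$ in the MNT setting. If both methods use the same Steffensen-type rule, it never lags behind the discretised Newton method either (Theorem 4.1). For irreducible Jacobians and such increments, zero included, Theorem 4.2 replaces the sufficient condition of [9] for a strict gain at the first step by a necessary and sufficient one. Positive increments are treated in Theorem 4.4: under the conditions that give strictness and (1.2) for the analytic iteration, both conclusions persist for the customary rule $\|h^k\|\le\min(\bar h,\Gamma\|F(y_B^k)\|)$, with $\Gamma$ arbitrary and $\bar h$ small. The idea of taking differences towards the root in a monotone iteration is known from Steffensen-type methods [7, 12].

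Section 2 studies the Newton error, and Section 3 analyses one Brown step. The comparison theorems are proved in Section 4. Section 5 contains examples, several of which show that the hypotheses or conclusions cannot be improved.

## 2 The Monotone Newton Theorem and the Newton error

Inequalities between vectors or matrices are componentwise, and $x<y$ means strict inequality in every component. The unit vectors are $e^j$, $e:=(1,\dots,1)^t$, $\|\cdot\|$ is the maximum norm, $M_i$ is the $i$-th row of a matrix $M$, and $\langle x,y\rangle:=\{z:x\le z\le y\}$. The following hypothesis is in force throughout.

**(H)** $x^0\le y^0$ and $F(x^0)\le0\le F(y^0)$. For some $\eta\ge0$ the interval $\Omega:=\langle x^0,y^0+\eta e\rangle$ lies in $D$. On $\Omega$ the Jacobian is a nonsingular M-matrix and is isotone, that is, $x\le y$ implies $F'(x)\le F'(y)$.

A positive $\eta$ is needed only for positive increments.

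Three standard facts will be used [1]. A Z-matrix $M$ (one with nonpositive off-diagonal entries) is a nonsingular M-matrix if and only if $M\pi>0$ for some $\pi>0$. In that case every Z-matrix $\tilde M\ge M$ is one too, and $0\le\tilde M^{-1}\le M^{-1}$. An irreducible nonsingular M-matrix has a positive inverse.

For $x\le y$ in $\Omega$, integration of $F'$ along the segment gives

$$F'(x)(y-x)\le F(y)-F(x)\le F'(y)(y-x), \tag{2.1}$$

$$f_i(y)\le f_i(x)\quad\text{if }x_i=y_i. \tag{2.2}$$

If $x<y$ and $F'(x)\ne F'(y)$, neither vector inequality in (2.1) is an equality. Define

$$N(y):=y-F'(y)^{-1}F(y),\qquad N^-(x,y):=x-F'(y)^{-1}F(x).$$

The Newton and Newton–Fourier iterates are $y_N^{k+1}:=N(y_N^k)$ and $x_N^{k+1}:=N^-(x_N^k,y_N^k)$. All iterations start at $x^0,y^0$.

**Theorem 2.1** (MNT; [11, §13.3]) *$F$ has exactly one zero $y^*$ in $\langle x^0,y^0\rangle$. Moreover $x_N^k\uparrow y^*$, $y_N^k\downarrow y^*$ and $F(x_N^k)\le0\le F(y_N^k)$.*

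Set $A:=F'(y^*)$, $J_0:=F'(y^0)$ and $\pi:=A^{-1}e>0$. A pair $(x,y)$ is called a *bracket* if

$$x^0\le x\le y^*\le y\le y^0\quad\text{and}\quad F(x)\le0\le F(y).$$

The errors are written $u:=y-y^*$ and $v:=y^*-x$, with the same indices as $y$ and $x$.

Suppose that $J_0$ is irreducible. Every matrix $M$ with $F'(x^0)\le M\le J_0$ then satisfies $0<J_0^{-1}\le M^{-1}\le F'(x^0)^{-1}$. For a bracket, $u=M^{-1}F(y)$, where $M$ is the mean of $F'$ on the segment from $y^*$ to $y$, and there is a similar formula for $v$. Hence both errors lie in the cone

$$K:=\{u:u\ge\kappa\|u\|e\},$$

where $\kappa>0$ is the least entry of $J_0^{-1}$ divided by the largest entry of $F'(x^0)^{-1}$. In particular, each error is either zero or positive.

The next lemma is a comparison result of the kind found in [8].

**Lemma 2.2** *Let $(x,y)$ be a bracket, $x^0\le\tilde x\le x$ and $y\le\tilde y\le y^0$. Put $J:=F'(y)$ and $\tilde J:=F'(\tilde y)$.*

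*(i) $N(y)\le N(\tilde y)$ and $N^-(\tilde x,\tilde y)\le N^-(x,y)$. If $J=\tilde J$, then $N(y)=N(\tilde y)$.*

*(ii) If $J_0$ is irreducible, then $N(\tilde y)-N(y)$ is zero or positive. If in addition $y<\tilde y$ and $J\ne\tilde J$, it is positive, and $N^-(\tilde x,\tilde y)<N^-(x,y)$ provided that $\tilde x<y^*$.*

**Proof.** Direct calculation gives

$$\tilde J\,(N(\tilde y)-N(y))=[\tilde J(\tilde y-y)-F(\tilde y)+F(y)]+(\tilde J-J)(y-N(y)).$$

Both terms on the right are nonnegative, and both vanish if $J=\tilde J$. The first is nonzero if $y<\tilde y$ and $J\neq\tilde J$. Next, $F(x)-F(\tilde x)\le J(x-\tilde x)$ yields

$$\tilde J\,(N^-(x,y)-N^-(\tilde x,\tilde y))\ge(\tilde J-J)(N^-(x,y)-\tilde x)\ge0 .$$

If $J_0$ is irreducible and $\tilde x<y^*$, then $N^-(x,y)>\tilde x$, because either $x=y^*$ or $N^-(x,y)>x$. Multiplication by $\tilde J^{-1}$ gives all the assertions. ∎

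The root is said to be *of type $p$* if $F$ is of class $C^p$ near $y^*$ and $p$ is the least integer $\ge2$ with $F^{(p)}(y^*)\ne0$. Type 2 simply means that $F''(y^*)\ne0$. If $F$ is real analytic and not affine, the root has some finite type.

The errors after one Newton step are

$$U(u):=N(y^*+u)-y^*,\qquad V(u,v):=y^*-N^-(y^*-v,\,y^*+u).$$

Put also $m(u,v):=\|v\|(\|u\|^{p-1}+\|v\|^{p-1})$. When $x^0=y^*$, only $v=0$ is considered.

**Lemma 2.3** *Suppose that $J_0$ is irreducible, $y^0\ne y^*$, and $y^*$ is of type $p$.*

*(i) $u_N^k>0$ for all $k$. If $x^0\ne y^*$, then also $v_N^k>0$ for all $k$.*

*(ii) There are $\delta,c_1,c_2>0$ such that, for $u,v\in K$ of norm at most $\delta$ and $0\le t\le1$,*

$$c_1\|u\|^pe\le U(u)\le c_2\|u\|^pe,\qquad c_1m(u,v)e\le V(u,v)\le c_2m(u,v)e, \tag{2.3}$$

$$U(tu)\le t^{3/2}U(u),\qquad V(tu,tv)\le t^{3/2}V(u,v). \tag{2.4}$$

**Proof.** Write $y=y^*+u$, $x=y^*-v$ and $J=F'(y)$, so that

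$$JU=Ju-F(y),\qquad JV=Jv+F(x). \tag{2.5}$$

(i) If $u>0$, then $F'(y)\ne A$. Otherwise $F'$ would be constant on $\langle y^*,y\rangle$, and $F^{(p)}(y^*)$ would vanish. Thus $JU$ is nonnegative and nonzero, whence $U>0$. In the same way, if $v>0$, then $F'(x)\ne A$, the vector $JV\ge Av+F(x)$ is nonnegative and nonzero, and $V>0$. Induction proves (i).

(ii) Let $P(u):=F^{(p)}(y^*)[u,\dots,u]/p!$. By isotonicity, the second partial derivatives of $F$ are nonnegative on $\langle x^0,y^0\rangle$. Hence

$$P''(u)=\lim_{t\downarrow0}t^{2-p}F''(y^*+tu)$$

has nonnegative entries for $u\ge0$. By Euler's identity, $P'$ and $P$ are nonnegative and isotone on the nonnegative orthant. Also $P(e)\ne0$, since otherwise $P$ would vanish on $\langle0,e\rangle$. So $q:=A^{-1}P(e)>0$, and for $u,v\in K$,

$$A^{-1}P(u)\ge\kappa^p\|u\|^pq,\qquad A^{-1}P'(u)v\ge p\kappa^p\|u\|^{p-1}\|v\|\,q. \tag{2.6}$$

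If $x^0\ne y^*$, then $x^0<y^*<y^0$, so $P''(u)\ge0$ for every $u$. This forces $p$ to be even, and then $P(-v)=P(v)$.

Taylor's formula in (2.5) now gives, as $(u,v)\to0$,

$$U=(p-1)A^{-1}P(u)+o(\|u\|^p),\qquad V=A^{-1}[P'(u)v+P(v)]+o(m(u,v)).$$

Together with (2.6), this proves (2.3).

Let $\dot U,\dot V$ be the derivatives of $U(tu)$, $V(tu,tv)$ at $t=1$. Differentiation of (2.5) gives

$$J\dot U=F''(y)[u,u-U]=p(p-1)P(u)+o(\|u\|^p),$$

$$J\dot V=F''(y)[u,v-V]+(J-F'(x))v=p[P'(u)v+P(v)]+o(m(u,v)).$$

Thus $\dot U=pU+o(\|u\|^p)$ and $\dot V=pV+o(m(u,v))$. By (2.3), $\dot U\ge\frac32U$ and $\dot V\ge\frac32V$ if $\delta$ is small. Applied at the points $(tu,tv)$, these inequalities show that $t^{-3/2}U(tu)$ and $t^{-3/2}V(tu,tv)$ are nondecreasing on $(0,1]$. This proves (2.4). ∎

## 3 Brown's method with signed increments

One step transforms a bracket $(x,y)$ into a pair $(x^+,y^+)$, using a vector of increments $h\in R^n$. Set $z^1:=y$, $w^1:=x$ and $r^{1j}:=e^j$. For $i=1,\dots,n$ compute

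$$s_{ij}:=\int_0^1f_i'(z^i+th_jr^{ij})\,r^{ij}\,dt\qquad(j\ge i), \tag{3.1}$$

$$z^{i+1}:=z^i-\frac{f_i(z^i)}{s_{ii}}r^{ii},\qquad w^{i+1}:=w^i-\frac{f_i(w^i)}{s_{ii}}r^{ii},\qquad r^{i+1,j}:=r^{ij}-\frac{s_{ij}}{s_{ii}}r^{ii}\quad(j>i). \tag{3.2}$$

Finally, $y^+:=z^{n+1}$ and $x^+:=w^{n+1}$.

For $h_j\ne0$, (3.1) is the quotient $[f_i(z^i+h_jr^{ij})-f_i(z^i)]/h_j$. For $h_j=0$ it is a directional derivative, so $h=0$ is the analytic method. With all $h_j$ equal, this is Algorithm B of [9] together with its Fourier companion. Repeating the step with increments $h^k$ produces $x_B^k,y_B^k$.

The increments are called *backward admissible* if

$$-F'(y)^{-1}F(y)\le h\le0,$$

and *forward admissible* if $0\le h\le\eta\pi/\|\pi\|$. In both cases $h\ge-u$. Put $\gamma:=\max(0,\max_jh_j/\pi_j)$. Then $\gamma\pi\le\eta e$, and $\gamma=0$ in the backward case.

**Remark.** Since $F'(y)^{-1}\ge J_0^{-1}$, the choice $h=-QF(y)$ is backward admissible for any fixed $Q$ with $0\le Q\le J_0^{-1}$. If $J_0$ is irreducible and $\lambda$ is the least entry of $J_0^{-1}$, one can also take $h=-\lambda\|F(y)\|e$. This increment is nonzero until the root is reached.

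The following relations are purely algebraic. For $l\ge i$ one has $z^i_l=y_l$, $w^i_l=x_l$ and $r^{ij}_l=\delta_{jl}$. Let $L_i$ be the span of the $r^{ij}$ with $j\ge i$, and let $\sigma_i(d):=\sum_{j\ge i}s_{ij}d_j$. Then

$$d=\sum_{j\ge i}d_jr^{ij}\quad(d\in L_i),\qquad L_{i+1}\subset L_i,\qquad\sigma_i=0\text{ on }L_{i+1}. \tag{3.3}$$

Consequently, for $l>i$, the vectors $z^i-z^l$ and $w^l-w^i$ belong to $L_i$, and (compare [9, Lemmas 3.1 and 3.5])

$$\sigma_i(z^i-z^l)=f_i(z^i),\qquad\sigma_i(w^l-w^i)=-f_i(w^i). \tag{3.4}$$

Negative increments are handled by the following inequality.

**Lemma 3.1** *Let $r^j\ge0$, $\tau_j\ge0$ and $h_j\ge-\tau_j$. Suppose that $z$, $z-\sum_j\tau_jr^j$ and the points $z+h_jr^j$ lie in $\Omega$. Then*

$$f_i(z)-f_i\Big(z-\sum_j\tau_jr^j\Big)\le\sum_j\tau_j\int_0^1f_i'(z+th_jr^j)\,r^j\,dt .$$

**Proof.** The left side equals $\sum_j\tau_j\int_0^1f_i'(z-t\sum_l\tau_lr^l)\,r^j\,dt$. Now use isotonicity and $z-t\sum_l\tau_lr^l\le z+th_jr^j$. ∎

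**Lemma 3.2** *For a bracket and admissible increments, the step is well defined and the following hold.*

*(i) For $j\ge i$, $\;0\le r^{ij}\le\pi/\pi_j$ and $A_ir^{ij}\le s_{ij}\le f_i'(z^i+\gamma\pi)r^{ij}$. Moreover $s_{ii}>0$.*

*(ii) $x=w^1\le\dots\le w^{n+1}\le y^*\le z^{n+1}\le\dots\le z^1=y$.*

*(iii) $z^i-y^*\ge\sum_{j\ge i}u_jr^{ij}$.*

**Proof.** Put

$$\zeta^i:=z^i-\sum_{j\ge i}u_jr^{ij},\qquad\omega^i:=w^i+\sum_{j\ge i}v_jr^{ij}.$$

These vectors agree with $y^*$ in the components $i,\dots,n$. Assume inductively that the stages before the $i$-th have been carried out and satisfy (i), that $r^{ij}\ge0$ for $j\ge i$, and that

$$z^i\le y,\qquad w^i\ge x,\qquad\omega^i\le y^*\le\zeta^i .$$

This is true for $i=1$, since $\zeta^1=\omega^1=y^*$.

Fix $j\ge i$ and write $r=r^{ij}$. For $l<i$, (3.3) and (i) give $A_lr\le\sigma_l(r)=0$. Let $\rho:=\max_lr_l/\pi_l>0$ be attained at the index $l$. The vector $\rho\pi-r$ is nonnegative and its $l$-th component is zero, so $A_lr\ge\rho A_l\pi=\rho>0$. Hence $l\ge i$, and $r_l>0$ forces $l=j$. Therefore $r\le\pi/\pi_j$ and $A_jr>0$.

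The points used in (3.1) thus lie between $\zeta^i\ge y^*$ and $z^i+\gamma\pi$, and so belong to $\Omega$. This proves (i) at stage $i$. For $j>i$ one has $r^{ij}_i=0$, whence $s_{ij}\le0$ and $r^{i+1,j}\ge0$.

By (2.2),

$$f_i(z^i)\ge f_i(y)\ge0,\qquad f_i(w^i)\le f_i(x)\le0,\qquad f_i(\zeta^i)\le0\le f_i(\omega^i). \tag{3.5}$$

So $z^{i+1}\le z^i$ and $w^{i+1}\ge w^i$. Lemma 3.1 and (2.1) give

$$f_i(z^i)\le f_i(z^i)-f_i(\zeta^i)\le\sigma_i(u),\qquad -f_i(w^i)\le A_i(\omega^i-w^i)\le\sigma_i(v).$$

Finally, by (3.2),

$$\zeta^{i+1}=\zeta^i+\frac{\sigma_i(u)-f_i(z^i)}{s_{ii}}r^{ii}\ge\zeta^i,\qquad \omega^{i+1}=\omega^i-\frac{\sigma_i(v)+f_i(w^i)}{s_{ii}}r^{ii}\le\omega^i .$$

This completes the induction. Since $\zeta^{n+1}=y^+$ and $\omega^{n+1}=x^+$, (ii) and (iii) follow. ∎

For an arbitrary matrix $M$, (3.3) and (3.4) give the identities

$$M_i(y-y^+)-f_i(y)=[M_i(y-z^i)-f_i(y)+f_i(z^i)]+\sum_{j\ge i}(M_ir^{ij}-s_{ij})(y-y^+)_j, \tag{3.6}$$

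$$M_i(x^+-x)+f_i(x)=[M_i(w^i-x)-f_i(w^i)+f_i(x)]+\sum_{j\ge i}(M_ir^{ij}-s_{ij})(x^+-x)_j. \tag{3.7}$$

**Theorem 3.3** *Let $(x,y)$ be a bracket, let $h$ be admissible, and put $M:=F'(y+\gamma\pi)$. Then $(x^+,y^+)$ is a bracket, and*

$$x-M^{-1}F(x)\le x^+\le y^*\le y^+\le y-M^{-1}F(y). \tag{3.8}$$

**Proof.** By (2.1) and Lemma 3.2, every term on the right of (3.6) and (3.7) is nonnegative. Multiplication by $M^{-1}$ gives the outer inequalities in (3.8), and Lemma 3.2(ii) gives the inner ones.

It follows that $h\ge-(y-y^+)$. This is trivial for forward increments, and for backward ones it comes from $y^+\le N(y)$. By Lemma 3.1 and (3.4),

$$f_i(z^i)-f_i(y^+)\le\sigma_i(z^i-y^+)=f_i(z^i),$$

so $F(y^+)\ge0$. Likewise

$$f_i(x^+)-f_i(w^i)\le A_i(x^+-w^i)\le\sigma_i(x^+-w^i)=-f_i(w^i),$$

so $F(x^+)\le0$. ∎

**Remark.** For $h\ge0$ the monotonicity of the iterates is due to Frommer [4]. For $h=0$, (3.8) is the comparison of [5] and [9].

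**Lemma 3.4** *If $J_0$ is irreducible, there is $\mu>0$, depending only on $J_0$, such that $\sum_{j\ge i}r^{ij}\ge\mu e$ for every $i$, every bracket and every backward admissible $h$.*

**Proof.** Let $r$ be the sum, so that $r_l=1$ for $l\ge i$. For $l<i$, (3.3) and Lemma 3.2(i) give $(J_0)_lr\ge\sigma_l(r)=0$. Hence

$$(J_0)_{ll}\,r_l\ge|(J_0)_{lj}|\,r_j\qquad(j\ne l).$$

In the graph of $J_0$, a shortest path from $l$ to $\{i,\dots,n\}$ has fewer than $n$ edges. Apply the last inequality along this path. ∎

## 4 Comparison of the iterations

Let $\Lambda$ be a nonnegative diagonal matrix with $\Lambda_{jj}\,\partial_jf_j(y^0)\le1$ for all $j$. The *Steffensen rule* is $h=-\Lambda F(y)$, where $y$ is the current upper iterate. It is backward admissible, because $\Lambda\le J_0^{-1}$. Put $S(y):=y-\Lambda F(y)$ and, for $y^*\le a\le y\le y^0$,

$$\Delta(a,y)_{ij}:=\int_0^1\partial_jf_i\big(y+t(a_j-y_j)e^j\big)\,dt .$$

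The discretised Newton method with the Steffensen rule is

$$y_D^{k+1}:=y_D^k-\Delta_k^{-1}F(y_D^k),\qquad x_D^{k+1}:=x_D^k-\Delta_k^{-1}F(x_D^k),\qquad\Delta_k:=\Delta(S(y_D^k),y_D^k).$$

**Theorem 4.1** *(i) If the Brown increments are backward admissible at every step, then*

$$x_N^k\le x_B^k\le y^*\le y_B^k\le y_N^k\qquad(k\ge0).$$

*(ii) If both discretised methods use the Steffensen rule with the same $\Lambda$, then both are well defined and*

$$x_D^k\le x_B^k\le y^*\le y_B^k\le y_D^k\qquad(k\ge0).$$

**Proof.** (i) This follows by induction from Theorem 3.3 and Lemma 2.2(i).

(ii) The matrix $\Delta(a,y)$ is a Z-matrix, it is isotone in both arguments, and $A\le\Delta(a,y)\le F'(y)$. So it is a nonsingular M-matrix. The map $S$ is isotone on $\langle x^0,y^0\rangle$, because $I-\Lambda F'\ge0$ there.

Let $(x,y)=(x_B^k,y_B^k)$, $a:=S(y)=y+h$ and $M:=\Delta(a,y)$. Note that $y^+\le N(y)\le a$. It will first be shown that

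$$M(y-y^+)\ge F(y),\qquad M(x^+-x)\ge-F(x). \tag{4.1}$$

For $l<i$, (3.5) and the bound $s_{ll}\le\partial_lf_l(y^0)$ give

$$(y-z^i)_l\ge(y-z^{l+1})_l=\frac{f_l(z^l)}{s_{ll}}\ge-h_l .$$

Lemma 3.1, with the directions $e^l$ for $l<i$, then shows that the term in square brackets in (3.6) is nonnegative. So is the one in (3.7), because $M\ge A$.

The vector $r^{ij}$ is supported in $\{1,\dots,i-1\}\cup\{j\}$. For each $l$ in this set and $0\le t\le1$,

$$z^i+th_jr^{ij}\le y+th_le^l .$$

Hence $s_{ij}\le M_ir^{ij}$, and (4.1) follows.

Next, keep $a$ and $y^+$ fixed and consider $G(b):=\Delta(a,b)(b-y^+)-F(b)$ for $b\in\langle y,y^0\rangle$. Let $b^{(j)}$ be $b$ with its $j$-th component replaced by $a_j$. Then

$$G(b)=\Delta(a,b)(a-y^+)+\Big\{\sum_j[F(b)-F(b^{(j)})]-F(b)\Big\}.$$

The first term is isotone in $b$. The derivative of the second with respect to $b_l$ is $\sum_{j\ne l}[\partial_lF(b)-\partial_lF(b^{(j)})]\ge0$. Thus $G(b)\ge G(y)\ge0$.

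Assume now, inductively, that $(x_D^k,y_D^k)$ is a bracket with $x_D^k\le x$ and $y\le y_D^k$. Then $a\le S(y_D^k)\le y_D^k$, so that $\Delta_k\ge\Delta(a,y_D^k)\ge M$. Consequently

$$\Delta_k(y_D^k-y^+)-F(y_D^k)\ge G(y_D^k)\ge0,$$

$$\Delta_k(x^+-x_D^k)\ge M(x^+-x)+A(x-x_D^k)\ge-F(x_D^k).$$

These inequalities give $y^+\le y_D^{k+1}\le y_D^k$ and $x_D^k\le x_D^{k+1}\le x^+$.

It remains to check that the new pair is a bracket. Since $y_D^k-y_D^{k+1}\ge\Lambda F(y_D^k)$, Lemma 3.1 gives $F(y_D^{k+1})\ge0$. Since $\Delta_k\ge A$, (2.1) gives $F(x_D^{k+1})\le0$. ∎

**Remark.** Suppose that $F$ is almost linear, and let $M$ be Newton's matrix of difference quotients with Brown's increments. Then every term on the right of (3.6) and (3.7) vanishes, so the two methods coincide. The comparison for equal increments in [9, Theorem 4.6] is therefore an equality. In Theorem 4.1(ii) no structure is imposed on $F$ beyond (H).

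The next theorem decides when the gain is strict. Two conditions are involved, the first of which refers only to the first Brown step:

**(S)** $s_{ij}<f_i'(y^0)\,r^{ij}$ for some $i\le j$.

**(N)** $F'$ is constant on no nonempty open subset of $\langle y^*,y^0\rangle$.

**Theorem 4.2** *Suppose that $J_0$ is irreducible, $y^0\ne y^*$, and the increments are backward admissible.*

*(i) If (S) fails, then $y_B^1=y_N^1$. If (S) holds, then $y_B^1<y_N^1$, and also $x_N^1<x_B^1$ when $x^0\ne y^*$.*

*(ii) Condition (S) is implied by*

$$f_i'(z^i)\ne f_i'(y^0)\quad\text{for some }i, \tag{4.2}$$

*and it is equivalent to (4.2) when $h^0=0$.*

*(iii) If (S) and (N) hold, the strict inequalities of (i) hold for every $k\ge1$.*

**Proof.** By Lemma 3.2,

$$s_{ij}\le f_i'(z^i)r^{ij}\le f_i'(y^0)r^{ij},$$

and the first inequality is an equality when $h^0=0$. Since $\sum_{j\ge i}r^{ij}>0$, the second is an equality for all $j\ge i$ only if $f_i'(z^i)=f_i'(y^0)$. This proves (ii).

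Take $M=J_0$ in (3.6) and (3.7). The left sides are then the components of $J_0(y_N^1-y_B^1)$ and $J_0(x_B^1-x_N^1)$, and all terms on the right are nonnegative.

If (S) fails, then (4.2) fails too, and the right side of (3.6) is zero. If (S) holds, that right side is nonzero for some $i$, because $y^0-y_B^1\ge J_0^{-1}F(y^0)>0$. The same is true of (3.7) when $x^0\ne y^*$, because then $x_B^1-x^0\ge-J_0^{-1}F(x^0)>0$. As $J_0^{-1}>0$, (i) follows.

If $y_B^k<y_N^k$, then (N) implies $F'(y_B^k)\ne F'(y_N^k)$. Thus (iii) follows by induction from Lemma 2.2(ii) and Theorem 3.3. ∎

**Remark.** Condition (4.21) of [9] says that $f_i'(z^2)\ne f_i'(y^0)$ for some $i\ge2$, where $z^2$ is computed with $h=0$. Backward increments can only lower $z^2$, and $z^i\le z^2$ for $i\ge2$. So that condition implies (4.2) for every backward admissible $h^0$. Example 5.1 shows that it is not necessary when $n\ge3$.

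The main result can now be proved.

**Theorem 4.3** *Suppose that $J_0$ is irreducible, $y^*$ is of type $p$, and the increments are backward admissible (for instance, zero). Then either $y_B^k=y_N^k$ for all large $k$, or there are $C>0$ and $\theta\in(0,1)$ such that (1.2) holds for all $k$. The second alternative holds whenever $y^0\ne y^*$ and (S), (N) are satisfied.*

**Proof.** One may assume that $y^0\ne y^*$. Define

$$t_k:=\min\{t\ge0:\ u_B^k\le tu_N^k,\ v_B^k\le tv_N^k\}. \tag{4.3}$$

By Theorem 4.1, $t_k\le1$. Choose $k_0$ so that $\|u_N^k\|,\|v_N^k\|\le\delta$ for $k\ge k_0$. Theorem 3.3 and Lemma 2.2(i) give

$$u_B^{k+1}\le U(t_ku_N^k),\qquad v_B^{k+1}\le V(t_ku_N^k,t_kv_N^k).$$

Hence, by (2.4) and (2.3),

$$t_{k+1}\le t_k^{3/2}\quad\text{and}\quad t_{k+1}\le Lt_k^p\qquad(k\ge k_0), \tag{4.4}$$

where $L:=c_2/c_1$.

Suppose that the first alternative fails, and take $k>k_0$ with $y_B^k\ne y_N^k$. Write

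$$y_N^k-y_B^k=[N(y_N^{k-1})-N(y_B^{k-1})]+[N(y_B^{k-1})-y_B^k].$$

The first summand is zero or positive by Lemma 2.2(ii). So is the second, by (3.6) with $M=F'(y_B^{k-1})$. Thus $u_B^k\le tu_N^k$ for some $t<1$, and

$$u_B^{k+1}\le U(u_B^k)\le U(tu_N^k)\le t^{3/2}u_N^{k+1}<u_N^{k+1}.$$

In particular $N(y_B^k)\ne N(y_N^k)$, so $F'(y_B^k)\ne F'(y_N^k)$ by Lemma 2.2(i). If $x^0\ne y^*$, then $x_N^k<y^*$, and Lemma 2.2(ii) gives $v_B^{k+1}<v_N^{k+1}$. If $x^0=y^*$, all lower errors are zero. In either case $t_{k+1}<1$.

The first inequality in (4.4) now shows that $t_k\to0$. Put $\tau_k:=L^{1/(p-1)}t_k$, and choose $k_1\ge k_0$ with $\tau_{k_1}\le1/2$. The second inequality in (4.4) reads $\tau_{k+1}\le\tau_k^p$. Therefore

$$t_k\le\tau_k\le\theta^{p^k}\quad(k\ge k_1),\qquad\theta:=2^{-p^{-k_1}} .$$

A suitable $C$ accounts for the earlier indices. The last assertion follows from Theorem 4.2(iii). ∎

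Positive increments are considered next.

**Theorem 4.4** *Suppose that $\eta>0$, $J_0$ is irreducible, $y^*$ is of type $p$, (N) holds, and the first analytic Brown step satisfies (4.2). For every $\Gamma>0$ there are $\bar h>0$, $C>0$ and $\theta\in(0,1)$ with the following property. If*

$$h^k\ge0\quad\text{and}\quad\|h^k\|\le\min\big(\bar h,\ \Gamma\|F(y_B^k)\|\big)\qquad(k\ge0),$$

*then (1.2) holds. Moreover, for all $k\ge1$, $y_B^k<y_N^k$, and $x_N^k<x_B^k$ when $x^0\ne y^*$.*

**Proof.** Condition (4.2) implies that $y^0\ne y^*$. Take $\bar h$ so small that the increments are forward admissible. Let $(x,y)$ be any of the Brown brackets, and put $M=F'(y+\gamma\pi)\ge A$. By (3.8) and (2.1), the new errors satisfy

$$u^+\le A^{-1}(M-A)u,\qquad v^+\le A^{-1}(M-F'(x))v .$$

On the compact set $\Omega$ one has $\|F'(z)-A\|=O(\|z-y^*\|^{p-1})$, and the rule for the increments gives $\gamma=O(\|u\|)$. Hence

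$$u^+\le c_3\|u\|^pe,\qquad v^+\le c_3\,m(u,v)\,e,$$

where $c_3$ depends on $\Gamma$ but not on $\bar h$ or on the particular increments.

Define $t_k$ by (4.3); it is finite by Lemma 2.3(i). The lower bounds in (2.3) give

$$t_{k+1}\le\tilde Lt_k^p\quad(k\ge k_0),\qquad\tilde L:=\max(1,c_3/c_1).$$

For the analytic iteration, Theorems 4.2 and 4.3 show that $t_k<1$ for $k\ge1$ and that $t_k\to0$. So there is $k_1>k_0$ for which the analytic iteration satisfies

$$t_k<1\quad(1\le k\le k_1),\qquad\tilde L^{1/(p-1)}t_{k_1}<1/2 .$$

By (3.1) and (3.2), these finitely many quantities depend continuously on $h^0,\dots,h^{k_1-1}$. The inequalities therefore persist when $\bar h$ is small. As in the preceding proof, $t_k\le\theta^{p^k}<1$ for all $k\ge k_1$. ∎

**Remark.** Newton iterates discretised with positive increments have errors at least as large as the analytic ones [9, Lemma 2.4]. Theorems 4.1(i), 4.3 and 4.4 thus bound the Brown errors in terms of those errors too.

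The last theorem limits the possible gain.

**Theorem 4.5** *Consider the analytic Brown iteration.*

*(i) Under (H) alone, $y_N^{nk}\le y_B^k$ for all $k$.*

*(ii) Suppose that $J_0$ is irreducible, $y^0\ne y^*$, and $y^*$ is of type $p$. Then there are $0<\beta\le\nu<1$ and $c_4,c_5>0$ such that, for all $k$,*

$$c_4\beta^{p^k}e\le y_B^k-y^*\le c_5\beta^{p^k}e,\qquad c_4\nu^{p^k}e\le y_N^k-y^*\le c_5\nu^{p^k}e .$$

*Moreover, $\beta<\nu$ unless the two sequences eventually coincide.*

**Proof.** (i) Consider a step from $y$. It will be shown by induction that $z^i\ge N^{i-1}(y)$, which is clear for $i=1$. Assume it for $i$, and put $b:=N^{i-1}(y)$. For $l\le i$ one has $z^l\ge b\ge N(b)$, so that

$$f_l(z^l)+f_l'(z^l)(N(b)-z^l)\le f_l(b)+f_l'(b)(N(b)-b)=0 .$$

By (3.4), $f_l(z^l)+f_l'(z^l)(z^{i+1}-z^l)=0$. Hence $d:=z^{i+1}-N(b)$ satisfies $f_l'(z^l)d\ge0$ for $l\le i$. For $l>i$, $d_l=y_l-N(b)_l\ge0$.

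The matrix with rows $f_l'(z^l)$ for $l\le i$ and $(e^l)^t$ for $l>i$ is a Z-matrix that maps $\pi$ to a positive vector. Its inverse is therefore nonnegative, and $d\ge0$. Thus $y^+\ge N^n(y)$, and Lemma 2.2(i) gives (i) by induction on $k$.

(ii) By (i) and Lemma 2.3(i), no upper error vanishes. Let $M$ be the matrix with rows $f_i'(z^i)$, so that $A\le M\le J_0$. By (3.4), with $P$ as in the proof of Lemma 2.3,

$$M_iu^+=f_i'(z^i)(z^i-y^*)-f_i(z^i)=(p-1)P_i(z^i-y^*)+o(\|u\|^p).$$

Lemmas 3.2(iii) and 3.4 give $z^i-y^*\ge\kappa\mu\|u\|e$. Since $P$ is isotone on the nonnegative orthant and $J_0^{-1}\le M^{-1}\le A^{-1}$,

$$u^+\ge(p-1)(\kappa\mu\|u\|)^pJ_0^{-1}P(e)-o(\|u\|^p)e,\qquad J_0^{-1}P(e)>0 .$$

Also $u^+\le U(u)$. In view of (2.3), both methods satisfy

$$\log\|u^{k+1}\|=p\log\|u^k\|+O(1).$$

Hence $p^{-k}\log\|u^k\|$ converges, with error $O(p^{-k})$. Call the limits $\log\beta$ and $\log\nu$. They are negative because $u^k\to0$. The stated bounds follow because the errors lie in $K$. Finally, $\beta\le\nu$ by Theorem 4.1, and the last assertion follows from Theorem 4.3. ∎

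## 5 Examples

**Example 5.1** Let $n\ge2$ and $0<a/2\le b<a$. Let $\varphi$ be smooth, with $\varphi(0)=\varphi'(0)=0$, $\varphi''>0$ on $(0,a]$ and $\varphi'(a)<1$. Put

$$f_i(y):=y_i-y_{i+1}\quad(i<n),\qquad f_n(y):=2y_n-y_1+\varphi(y_1),$$

with $x^0=y^*=0$ and $y^0=(a,\dots,a,b)^t$. The Jacobian is irreducibly diagonally dominant, and (H) and (N) hold. Define

$$\psi(t):=\frac{t\varphi'(t)-\varphi(t)}{1+\varphi'(t)}=\frac1{1+\varphi'(t)}\int_0^ts\varphi''(s)\,ds .$$

A Newton step maps $y$ to $\psi(y_1)e$. In an analytic Brown step, $z^n=y_ne$ and $r^{nn}=e$, so $y$ is mapped to $\psi(y_n)e$. Writing $\psi^k$ for the $k$-fold iterate,

$$y_N^k=\psi^k(a)e,\qquad y_B^k=\psi^k(b)e\qquad(k\ge1).$$

Condition (4.2) holds with $i=n$. Condition (4.21) of [9] holds for $n=2$, but it fails for $n\ge3$, because then $z^2=y^0$.

For $\varphi(t)=t^2$ and $a<1/2$, one has $\psi/(1+\psi)=(t/(1+t))^2$. The ratio of the errors is thus asymptotic to $\theta^{2^k}$, where

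$$\theta=\frac{b(1+a)}{a(1+b)} .$$

This can be arbitrarily close to 1, so no universal $\theta$ is possible in (1.2).

For the same $\varphi$ and a scalar increment $h>0$, a Brown step maps $t=y_n$ to $t(t+h)/(1+2t+h)$. The rule $h=\min(\bar h,\|F(y)\|^\varepsilon)$ with $0<\varepsilon<1$ then gives order only $1+\varepsilon$, and the Brown iterates eventually fall behind $y_N^k$. So the first power of $\|F\|$ in Theorem 4.4 cannot be lowered.

**Example 5.2** The hypothesis of finite type cannot be removed from Theorem 4.3. Let $\tau_k:=10^{-(k+1)!}$, so that $\tau_{k+1}=\tau_k^{k+2}$. Let $\chi\ge0$ be a $C^\infty$ function supported in $[1/2,1]$, with $\int s\chi(s)\,ds=1$. In Example 5.1 take $n=2$, $a=2\tau_0$, $b=\tau_0$ and

$$\varphi''(s):=\exp(-1/s^2)+\frac32\sum_{k\ge0}\frac{\tau_{k+1}}{\tau_k^2}\,\chi(s/\tau_k).$$

The summands have disjoint supports, and the $l$-th derivative of the $k$-th one is $O(\tau_k^{k-l})$. Hence $\varphi$ is $C^\infty$. On $[0,a]$,

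$$\varphi'\le\exp(-25)+3\sum_k\tau_k^{k+1}<1/3 .$$

For $t\in[\tau_k,2\tau_k]$,

$$\int_0^ts\varphi''(s)\,ds=\frac32\sum_{l>k}\tau_l+\int_0^ts\exp(-1/s^2)\,ds .$$

The last integral is at most $\exp(-1/(4\tau_k^2))\le\tau_{k+1}/4$. So the right side lies between $\frac32\tau_{k+1}$ and $2\tau_{k+1}$, and $\psi$ maps $[\tau_k,2\tau_k]$ into $[\tau_{k+1},2\tau_{k+1}]$. Therefore

$$y_B^k-y^*\ge\tfrac12(y_N^k-y^*)\quad\text{for all }k,$$

although all the hypotheses of [9, Corollary 4.8] are satisfied.

**Example 5.3** The factor $n$ in Theorem 4.5(i) is the best possible. Let

$$f_1(y):=y_1,\qquad f_i(y):=y_i+\exp(-y_{i-1})-1\quad(i\ge2),$$

with $x^0=y^*=0$ and $y^0=e$. Brown's step is forward substitution, so $y_B^1=0$. On the other hand,

$$N(y)_i\ge1-(1+y_{i-1})\exp(-y_{i-1})>0\quad\text{whenever }y_{i-1}>0 .$$

Hence $(y_N^{n-1})_n>0=(y_B^1)_n$. By continuity, $(y_N^{n-1})_n>(y_B^1)_n$ also for the irreducible system with $f_1=y_1-\varepsilon y_n$ and small $\varepsilon>0$.

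**Example 5.4** Two systems from [9] are covered by the results above. The first is

$$f_1=y_1-y_2-5,\qquad f_2=y_1y_2+6,\qquad x^0=(3,-2)^t,\quad y^0=(4,-1)^t,$$

which serves there as a counterexample for positive increments. Here $y_N^1=y^0-\frac23e$, while a scalar increment $h$ gives $y_B^1=y^0-\frac2{3+h}e$. Every $h\in[-\frac23,0)$ is backward admissible and satisfies (S). With such a first increment, Theorem 4.3 gives (1.2) with $p=2$, whatever backward admissible increments are used afterwards.

The second is the discretised Chandrasekhar equation of [9, §5], with $x^0=e/2$ and $y^0=e$. Its $i$-th component is $y_i+\sum_jc_{ij}/y_j$ plus a constant, with all $c_{ij}>0$. So $J_0$ is irreducible, (N) holds, and the root is of type 2. Since $f_1(y^0)>0$, one has $z_1^2<y_1^0$, and (4.2) holds with $i=2$. Thus (1.2) holds with $p=2$ for the analytic method, for every backward admissible discretisation, and for the positive increments of Theorem 4.4.

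## 6 Final remarks

For an irreducible system with a root of type $p$, Theorem 4.5 describes the relation between the upper iterates of the two analytic methods. Both have order $p$. Unless the sequences eventually coincide, Brown's has the strictly smaller root-convergence factor, and it gains asymptotically a fixed proportion $\log\beta/\log\nu-1$ of correct digits. The same theorem gives $y_N^{k+l}\le y_B^k$ for some fixed $l$ and all $k$, so the number of iterations saved stays bounded as the tolerance tends to zero.

The constants $C$, $\theta$ and $\bar h$ depend on the problem, and no a priori values have been given for them. The bounds on backward increments, by contrast, are computable from $F'(y^0)$ and the current residual. All results assume exact arithmetic. It remains to determine the rate of the gain for reducible systems, and the order that backward increments can attain, since Theorem 4.5 does not cover them.
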